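\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{A short proof of null controllability for the stochastic
Grushin equation with singular potential and two controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Wu, Lu and Wang proved that the stochastic Grushin equation with
potential $\sigma/x^2$, $0\le\sigma<1/4$, is null controllable in any time and
for any degeneracy $\gamma>0$, by a drift control on a strip adjacent to
$\{x=0\}$ and a diffusion control on the whole square. We give a short,
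self-contained proof. The weight has one large parameter and is constant in
space near the singular line, and the multiplier makes every gradient term
nonnegative. The Carleman estimate then follows from three integration by parts
identities and It\^o's formula in finite dimension. Like the original proof,
ours uses martingale representation, and an example shows that this hypothesis
cannot be omitted. We also prove their uniqueness theorem for the inverse source
problem by energy estimates alone, when the known factor of the drift source
has no zero on the closed cylinder.
\end{abstract}

\section{Introduction}

We work on a filtered probability space $(\Omega,\F,\{\F_t\}_{t\ge0},\mathbb P)$
that satisfies the usual conditions and carries a real Brownian motion $B$.
Fix $T>0$ and $a\in(0,1)$, and put
\[
I=(0,1)^2,\qquad Q_T=I\times(0,T),\qquad \Sigma_T=\partial I\times(0,T),\qquad
\omega=(0,a)\times(0,1).
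\]
The Grushin operator with singular potential is
\[
Lu=u_{xx}+x^{2\gamma}u_{yy}+\frac{\sigma}{x^2}u .
\]
It loses ellipticity on the side $\{x=0\}$, where its potential also blows up.
Yan, Wu, Lu and Wang \cite{YWLW} solved two problems for this operator. The
first is our main subject.

\medskip
\noindent{\bf Null controllability.} Given $u_0$, choose adapted controls $g$
and $G$ so that $u(T)=0$, where
\begin{equation}\label{control}
\begin{cases}
{\rm d}u-Lu\dd t=(\alpha u+g{\bf 1}_\omega)\dd t+(\beta u+G)\dd B&\text{in }Q_T,\\
u=0\ \text{ on }\Sigma_T,\qquad u(0)=u_0 .
\end{cases}
\end{equation}

\noindent{\bf Inverse source problem.} Given $R_1$ and $R_2$, recover $h(x,t)$
and $H(t)$ from measurements of the solution of
\begin{equation}\label{inverse}
\begin{cases}
{\rm d}u-Lu\dd t=hR_1\dd t+HR_2\dd B&\text{in }Q_T,\\
u=0\ \text{ on }\Sigma_T,\qquad u(0)=0 .
\end{cases}
\end{equation}

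For the deterministic Grushin equation controlled away from the degeneracy,
null controllability depends on $\gamma$ and $T$; see \cite{BCG,BDE}, and
\cite{CG,Van} for singular potentials. Beauchard, Miller and Morancey
\cite{BMM} showed, for $\sigma=0$, that a strip touching the degeneracy removes
these restrictions. For uniformly parabolic stochastic equations, Tang and Zhang
\cite{TZ} obtained null controllability with two controls by extending the
Carleman method of Fursikov and Imanuvilov \cite{FI}. The proof in \cite{YWLW}
follows this line. It replaces $x$ by $x+\varepsilon$ and derives a pointwise
identity for a weight that depends on both space variables and two large
parameters. It then removes a boundary term by a cut-off and a local gradient
term by a Caccioppoli inequality, lets $\varepsilon\to0$, and ends with a
dissipation estimate for the backward equation.

Two recent papers are close to ours. L\"u and Wang \cite{LW} turn samplewise
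deterministic controls into adapted ones by measurable selection and projection.
To apply their theorem to \eqref{control}, one would still need a deterministic
observability estimate for $L$ with a bounded potential. Yu and Zhang \cite{YZ}
treat a one-dimensional degenerate operator. Three devices used below already
appear in their paper: computing on finite sums of eigenfunctions, adding a term
linear in $t$ to the weight in order to capture the initial value, and obtaining
the state and both controls from one linear functional. Weights that capture the
initial value were used earlier in \cite{BEG,HLP}, and the deterministic form of
the duality goes back to \cite{FI}.

Our proof is short for three reasons.
\begin{itemize}
\item The weight does not depend on $y$, as in the deterministic estimates for
Fourier modes \cite{BCG,BDE}, and it is constant in $x$ near $x=0$. The
multiplier vanishes there, so the equation needs no regularization and the
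solution no cut-off.
\item The zero-order coefficient $\kappa$ of the multiplier is not a constant
multiple of the second derivative $\psi''$ of the weight. We take
$\kappa\ge|\psi''|$ instead. Then all gradient terms are nonnegative, even in
$\omega$, and can be dropped. No Caccioppoli inequality or second large
parameter is needed.
\item The duality argument uses the estimate only for finite-dimensional It\^o
processes. We neither solve a backward stochastic partial differential equation
nor pass to a limit.
\end{itemize}
The noise adds a single term to the computation, and Hardy's inequality bounds
it. No Carleman, observability or controllability result is quoted.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(I)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. The spaces
$L^2_\F(0,T;X)$ and $L^\infty_\F(0,T;X)$ consist of the progressively measurable
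$X$-valued processes that are square integrable, respectively bounded, on
$\Omega\times(0,T)$. The space $L^2_\F(\Omega;C([0,T];X))$ consists of the
continuous adapted processes whose supremum norm is square integrable. The
\emph{martingale representation property} means that every
$Y\in L^2(\Omega,\F_T,\mathbb P)$ can be written as
\begin{equation}\label{MR}
Y=\E[Y\,|\,\F_0]+\int_0^TZ\dd B,\qquad Z\in L^2_\F(0,T;\mathbb R).
\end{equation}
It holds in the usual setting, where the filtration is generated by $\F_0$
and $B$.

The main result is Theorem 1.1 of \cite{YWLW}.

\begin{thm}\label{main}
Assume \eqref{MR}. Let $T>0$, $\gamma>0$, $0\le\sigma<\frac14$ and
$\alpha,\beta\in L^\infty_\F(0,T;L^\infty(I))$. For every
$u_0\in L^2(\Omega,\F_0,\mathbb P;L^2(I))$ there are
$g\in L^2_\F(0,T;L^2(\omega))$ and $G\in L^2_\F(0,T;L^2(I))$ for which the
solution of \eqref{control} satisfies $u(T)=0$ almost surely.
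\end{thm}

\begin{rem}
Property \eqref{MR} is not written out in \cite{YWLW}, but it is used there. The
duality argument of that paper solves the adjoint equation
${\rm d}v+Lv\dd t=V\dd B$ (take $\alpha=\beta=0$) for arbitrary terminal data.
Solving it with $v(T)=Ye$, where $e$ is an eigenfunction of $L$, gives
\eqref{MR}. The appendix shows that the theorem is false for general
filtrations.
\end{rem}

The second result is Theorem 1.2 of \cite{YWLW}, with fewer observations. It
does not need \eqref{MR}.

\begin{thm}\label{second}
Let $\gamma>0$, $0\le\sigma<\frac14$, $h\in L^2_\F(0,T;L^2(0,1))$ and
$H\in L^2_\F(0,T;\mathbb R)$. Let $R_1,R_2\in C^3(\overline Q_T)$, with
$R_1\ne0$ on $\overline Q_T$ and
\begin{equation}\label{R}
R_2\ne0,\qquad |\nabla_{x,y}(R_2/R_1)_y|\le C|(R_2/R_1)_y|\qquad\text{in }Q_T .
\end{equation}
If the solution of \eqref{inverse} satisfies $u_y=0$ on the sides $y=0$ and
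$y=1$ almost surely, then $h=0$ and $H=0$ almost everywhere, almost surely.
\end{thm}

\begin{rem}
In \cite{YWLW} the condition $R_1\ne0$ is printed for $Q_T$, but the proof
divides by $R_1$ and treats the resulting coefficients as bounded. We therefore
state it on $\overline Q_T$, and claim nothing when $R_1$ vanishes on the
boundary. The observations of $u(T)$ and $u_x|_{x=0}$ made there are not needed.
\end{rem}

Section 2 fixes the functional setting. Section 3 proves the Carleman estimate,
and Section 4 deduces Theorem \ref{main}. Section 5 proves Theorem \ref{second}.
Neither Section 5 nor the appendix is used for the main theorem.

\section{Well-posedness}

From now on $\gamma>0$ and $0\le\sigma<\frac14$. The bilinear form of $-L$ is
\[
\cE(u,w)=\int_I\Big(u_xw_x+x^{2\gamma}u_yw_y-\frac{\sigma}{x^2}uw\Big)\dd x\dd y .
\]
Hardy's inequality $\int_0^1\phi^2x^{-2}\dd x\le4\int_0^1(\phi')^2\dd x$, valid
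for $\phi\in H_0^1(0,1)$, gives
\begin{equation}\label{hardy}
\cE(u,u)\ge(1-4\sigma)\|u_x\|^2+\|x^\gamma u_y\|^2\ge0
\end{equation}
on $C_0^\infty(I)$, and hence on its completion $H^1_\gamma(I)$ for $\cE$. We
have $H_0^1(I)\subset H^1_\gamma(I)\subset L^2(I)$. Set
\[
\mathcal G_T=L^2_\F(\Omega;C([0,T];L^2(I)))\cap L^2_\F(0,T;H^1_\gamma(I)).
\]

\begin{defn}
A process $u\in\mathcal G_T$ solves
${\rm d}u-Lu\dd t=(\alpha u+f)\dd t+(\beta u+F)\dd B$ with Dirichlet conditions
if, for all $\vartheta\in H^1_\gamma(I)$,
\begin{equation}\label{weak}
{\rm d}(u,\vartheta)+\cE(u,\vartheta)\dd t
=(\alpha u+f,\vartheta)\dd t+(\beta u+F,\vartheta)\dd B .
\end{equation}
\end{defn}

The form $\cE$ is the inner product of $H^1_\gamma(I)$, so the classical
variational theory applies \cite[Theorems 4.2.4 and 4.2.5]{LR}. For
$\alpha,\beta,u_0$ as in Theorem \ref{main} and $f,F\in L^2_\F(0,T;L^2(I))$,
there is exactly one solution with $u(0)=u_0$. If $\alpha=\beta=F=0$, it
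satisfies $\frac{\rm d}{{\rm d}t}\|u\|^2+2\cE(u,u)=2(f,u)$.

We shall compute in the space
\[
\cD=\{z\in H_0^1(I)\cap C^\infty((0,1]\times[0,1]):\ Lz\in L^2(I)\}.
\]
It is stable under multiplication by smooth functions of $x$ that are constant
near $0$. Since $C_0^\infty(I)$ is dense in $H^1_\gamma(I)$,
\begin{equation}\label{green}
(Lz,w)=-\cE(z,w),\qquad z\in\cD,\ w\in H^1_\gamma(I).
\end{equation}

For each $n\ge1$, the form of $-\partial_x^2+n^2\pi^2x^{2\gamma}-\sigma x^{-2}$
is bounded and coercive on $H_0^1(0,1)$, which embeds compactly in $L^2(0,1)$.
So $L^2(0,1)$ has an orthonormal basis $(\phi_{n,j})_j$ of eigenfunctions of
this operator. They lie in $H_0^1(0,1)$, and their differential equation makes
them smooth on $(0,1]$. Enumerating the products
$\sqrt2\,\phi_{n,j}(x)\sin n\pi y$, we obtain an orthonormal basis $(e_k)$ of
$L^2(I)$ with $e_k\in\cD$ and $Le_k=-\lambda_ke_k$.

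\section{Carleman estimate for the backward stochastic Grushin operator}

A \emph{test process} is a process
\[
v(t)=v(0)+\int_0^tb\dd\tau+\int_0^tV\dd B,
\]
where $v(0)\in L^2(\Omega,\F_0,\mathbb P;X)$, $b,V\in L^2_\F(0,T;X)$, and $X$ is
the span of finitely many $e_k$. We attach to it the source $f=b+Lv+\alpha v$,
so that
\begin{equation}\label{backward}
{\rm d}v+Lv\dd t+\alpha v\dd t=f\dd t+V\dd B .
\end{equation}

To define the weight, fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on
$[0,a/4]$ and to $1$ on $[a/2,1]$. Put
\[
\psi(x)=1+\int_0^x(2-\xi)\chi(\xi/2)\dd\xi,\qquad
\kappa=\tfrac12\chi\cdot\big(1+(\psi'')^2\big).
\]
Since $\psi''=0$ wherever $\chi\ne1$, these functions satisfy
\begin{equation}\label{weight}
\begin{cases}
\psi\ge1,\quad 0\le\psi'\le2,\quad \kappa\ge|\psi''|&\text{on }[0,1],\\
\psi'=\kappa=0&\text{on }[0,a/4],\\
\psi'=2-x,\quad\kappa=1&\text{on }[a,1].
\end{cases}
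\end{equation}
For $s\ge1$ let
\[
\rho(t)=\frac{s}{(T-t)^2},\qquad \mu=4\rho(0)^2+1,\qquad
\theta(x,t)=e^{\mu t-\rho(t)\psi(x)} .
\]

\begin{thm}\label{carleman}
There are $s_0$ and $C$, depending only on $a$, $T$ and $\|\alpha\|_\infty$,
such that for $s\ge s_0$ every test process satisfies
\[
\E\|\theta(0)v(0)\|^2+\E\int_0^T\rho^3\|\theta v\|^2\dd t
\le C\,\E\int_0^T\big(\|\theta f\|^2+\rho^2\|\theta V\|^2
+\rho^3\|\theta v\|_\omega^2\big)\dd t .
\]
\end{thm}

The proof rests on an inequality at fixed time for the operators
\[
Sz=Lz+\big(\rho^2(\psi')^2-\mu\big)z,\qquad Mz=2\psi'z_x-\kappa z .
\]

\begin{lem}\label{static}
There is $C=C(a)$ such that, for all $z\in\cD$,
\[
(Sz,Mz)\ge2\rho^2\|z\|^2-C\rho^2\|z\|_\omega^2-C\|z\|^2 .
\]
\end{lem}

\begin{proof}
We have $Mz=0$ for $x\le a/4$, and $z$ is smooth on the rest of $\overline I$.
Moreover $z=z_x=0$ on $y=0,1$ and $z=z_y=0$ on $x=1$. Integration by parts
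therefore gives, for any $q=q(x)$ in $C^1((0,1])$,
\begin{align*}
(z_{xx},Mz)&=\int_0^1z_x(1,y)^2\dd y
 +\int_I\Big[(\kappa-\psi'')z_x^2-\tfrac12\kappa''z^2\Big]\dd x\dd y,\\
(x^{2\gamma}z_{yy},Mz)&=\int_I\Big[(\kappa+\psi'')x^{2\gamma}
 +2\gamma x^{2\gamma-1}\psi'\Big]z_y^2\dd x\dd y,\\
(qz,Mz)&=-\int_I\Big[q'\psi'+(\kappa+\psi'')q\Big]z^2\dd x\dd y .
\end{align*}
By \eqref{weight}, the first line is at least $-C\|z\|^2$ and the second is
nonnegative. The third is nonnegative for $q=-\mu$. For $q=\sigma x^{-2}$ it is
at least $-C\|z\|^2$, because the bracket vanishes for $x\le a/4$. For
$q=\rho^2(\psi')^2$ the coefficient of $z^2$ is
$-\rho^2(\psi')^2(3\psi''+\kappa)$. This equals $2\rho^2(2-x)^2\ge2\rho^2$ for
$x\ge a$, and is at least $-C\rho^2$ for $x<a$. Adding the five contributions
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{carleman}]
The process $z=\theta v$ takes values in $\cD$. We have
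\[
\theta\dd v={\rm d}z+(\rho'\psi-\mu)z\dd t,\qquad
\theta Lv=Lz+2\rho\psi'z_x+\big(\rho\psi''+\rho^2(\psi')^2\big)z .
\]
Thus, with $r=\rho'\psi+\rho(\psi''+\kappa)+\alpha$, equation \eqref{backward}
becomes
\begin{equation}\label{z}
{\rm d}z=(-Sz-\rho Mz-rz+\theta f)\dd t+\theta V\dd B .
\end{equation}
By \eqref{green} and \eqref{hardy}, $S$ is symmetric on $\cD$ and
\begin{equation}\label{upper}
(Sw,w)\le(4\rho^2-\mu)\|w\|^2,\qquad w\in\cD .
\end{equation}
In particular $\|z\|^2\le-(Sz,z)$ at $t=0$, by the choice of $\mu$.

The quantity $(Sz,z)$ is a quadratic form in the finitely many real It\^o
processes $(v,e_k)$, with deterministic coefficients
$(S(\theta e_j),\theta e_k)$. Since $\theta\le e^{\mu T-\rho}$ decays faster
than any power of $\rho$ grows, these coefficients belong to $C^1[0,T]$ and
vanish at $T$. The finite-dimensional It\^o formula gives
\[
\E\|z(0)\|^2\le\E\int_0^T{\rm d}(Sz,z)
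=\E\int_0^T\Big[2(Sz,{\rm d}z)+2\rho\rho'\|\psi'z\|^2\dd t
+(S(\theta V),\theta V)\dd t\Big].
\]
Insert \eqref{z}. The stochastic integral has mean zero, because
$\E\sup_t\|v\|^2$ and $\E\int_0^T\|V\|^2\dd t$ are finite. We bound the last
term by \eqref{upper}, the term $-2\rho(Sz,Mz)$ by Lemma \ref{static}, and use
\[
-2\|Sz\|^2+2(Sz,\theta f-rz)\le\|\theta f\|^2+\|rz\|^2 .
\]
The result is
\[
\E\|z(0)\|^2+\E\int_0^T\Big[4\rho^3-C\big(1+\rho^2+(\rho')^2\big)\Big]\|z\|^2\dd t
\le\E\int_0^T\big(\|\theta f\|^2+4\rho^2\|\theta V\|^2
+C\rho^3\|z\|_\omega^2\big)\dd t,
\]
where $C$ depends only on $a$, $T$ and $\|\alpha\|_\infty$. Finally,
$(\rho')^2=4\rho^3/s$ and $\rho\ge s/T^2$. Hence the square bracket is at least
$\rho^3$ when $s$ is large.
\end{proof}

\section{Proof of Theorem \ref{main}}

Fix $s=s_0$. The functions $\theta^2$, $\rho^2\theta^2$ and $\rho^3\theta^2$ are
bounded, and $\theta(0)$ has a positive lower bound. By Theorem \ref{carleman},
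every test process satisfies
\begin{equation}\label{obs}
\E\|v(0)\|^2\le C\,\E\int_0^T\big(\|f\|^2+\|v\|_\omega^2+\|V\|^2\big)\dd t .
\end{equation}
The triples $(f,v|_\omega,V)$ form a linear subspace of the Hilbert space
\[
L^2_\F(0,T;L^2(I))\times L^2_\F(0,T;L^2(\omega))\times L^2_\F(0,T;L^2(I)).
\]
By \eqref{obs}, the linear functional $(f,v|_\omega,V)\mapsto-\E(u_0,v(0))$ is
well defined and bounded on this subspace. The Riesz theorem provides an element
$(p,g,F)$ of the Hilbert space such that, for every test process,
\begin{equation}\label{riesz}
\E(u_0,v(0))+\E\int_0^T\big[(p,b+Lv+\alpha v)+(g{\bf 1}_\omega,v)+(F,V)\big]\dd t=0 .
\end{equation}

Let $u\in\mathcal G_T$ solve
\[
{\rm d}u-Lu\dd t=(\alpha p+g{\bf 1}_\omega)\dd t+F\dd B,\qquad u(0)=u_0 .
\]
Apply It\^o's product rule to the finite sum $(u,v)=\sum_k(u,e_k)(v,e_k)$. By
\eqref{weak} and \eqref{green},
\[
\E(u(T),v(T))=\E(u_0,v(0))
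+\E\int_0^T\big[(u,b+Lv)+(\alpha p+g{\bf 1}_\omega,v)+(F,V)\big]\dd t .
\]
Subtracting \eqref{riesz} leaves
\begin{equation}\label{ident}
\E(u(T),v(T))=\E\int_0^T(u-p,b+Lv)\dd t .
\end{equation}
We use this identity twice for each $k$. First take
\[
v(t)=e^{\lambda_k(t-T)}\,\E\big[(u(T),e_k)\,\big|\,\F_t\big]\,e_k .
\]
By \eqref{MR} this is a test process, and $b+Lv=0$. So \eqref{ident} reads
$\E(u(T),e_k)^2=0$. Hence $u(T)=0$ almost surely. Next take
\[
v(t)=\Big(\int_0^te^{\lambda_k(t-\tau)}\big(u(\tau)-p(\tau),e_k\big)\dd\tau\Big)e_k .
\]
Now $b+Lv=(u-p,e_k)e_k$, and \eqref{ident} reads
$\E\int_0^T(u-p,e_k)^2\dd t=0$. Hence $p=u$. Therefore $u$ is the solution of
\eqref{control} for the controls $g$ and $G=F-\beta u$, and it vanishes at
time $T$. \hfill$\Box$

\section{Proof of Theorem \ref{second}}

The condition $u_y=0$ on $y=0,1$ has its usual weak meaning: \eqref{weak} also
holds for all $\vartheta\in C^\infty(\overline I)$ that vanish near $x=0$ and
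$x=1$. By Green's formula, this is so whenever $u_y$ has zero traces on those
two sides.

\medskip
\noindent{\it Step 1: $u_y\in\mathcal G_T$.} Let $W\in\mathcal G_T$ solve
\begin{equation}\label{W}
{\rm d}W-LW\dd t=hR_{1,y}\dd t+HR_{2,y}\dd B,\qquad W(0)=0 .
\end{equation}
The function $\partial_ye_k$ is a multiple of $\phi_{n,j}(x)\cos n\pi y$.
Approximating $\phi_{n,j}$ in $H_0^1(0,1)$ shows that it is an admissible test
function for $u$. Also $\cE(w,\partial_ye_k)=\lambda_k(w,\partial_ye_k)$ for
$w\in C_0^\infty(I)$, and so for $w\in H^1_\gamma(I)$. Put
$Y_k=(W,e_k)+(u,\partial_ye_k)$. Since $h$ and $H$ do not depend on $y$, the
source terms in ${\rm d}Y_k$ cancel after an integration by parts. Thus
${\rm d}Y_k=-\lambda_kY_k\dd t$ and $Y_k=0$. As $(\phi_{n,j})_j$ is a basis for
each $n$, the functions $W$ and $u_y$ have the same sine coefficients in $y$ for
almost every $x$. Hence $u_y=W$.

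\medskip
\noindent{\it Step 2: $H=0$.} We use a known principle: such regularity forces
the noise to vanish on the boundary (compare \cite{Fl}). Fix
$\zeta\in C_0^\infty(0,1)$ and define the following functions of $(y,t)$:
\begin{gather*}
U=\int_0^1u\zeta\dd x,\qquad K=\int_0^1R_2\zeta\dd x,\\
A=\int_0^1\Big[u\Big(\zeta''+\frac{\sigma}{x^2}\zeta\Big)
+(x^{2\gamma}u_{yy}+hR_1)\zeta\Big]\dd x .
\end{gather*}
By Step 1, $U\in L^2_\F(\Omega;C([0,T];H_0^1(0,1)))$ and
$U_{yy},A\in L^2_\F(0,T;L^2(0,1))$. The sine coefficients satisfy
${\rm d}U_n=A_n\dd t+HK_n\dd B$ and $U_n(0)=0$. It\^o's formula for $U_n^2$ and
the Cauchy--Schwarz inequality give
\[
\sum_nn^2\,\E\int_0^TH^2K_n^2\dd t
=\sum_nn^2\,\E U_n(T)^2-2\sum_n\E\int_0^Tn^2U_nA_n\dd t<\infty .
\]
So $H(t)K(\cdot,t)\in H_0^1(0,1)$ almost everywhere in $\Omega\times(0,T)$. Let
$\zeta$ run through a countable set dense in $L^2(0,1)$. Outside a null set we
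obtain
\[
H(t)R_2(x,0,t)=H(t)R_2(x,1,t)=0\qquad\text{for all }x .
\]
Suppose that $q(y)=(R_2/R_1)(\frac12,y,t)$ vanished at both $0$ and $1$. Then
$q'$ would have a zero in $(0,1)$. Since $|q''|\le C|q'|$ by \eqref{R},
Gronwall's inequality would give $q'\equiv0$, hence $q\equiv0$. This contradicts
$R_2\ne0$. Therefore $H=0$.

\medskip
\noindent{\it Step 3: $h=0$.} As in \cite{Lu,YWLW}, we eliminate $h$ by
differentiating $u/R_1$ in $y$. Put $m=R_{1,y}/R_1\in C^2(\overline Q_T)$ and
$w=R_1(u/R_1)_y=u_y-mu\in\mathcal G_T$. By \eqref{inverse} and \eqref{W},
\[
w_t-Lw=2m_xu_x+2x^{2\gamma}m_yu_y+(m_{xx}+x^{2\gamma}m_{yy}-m_t)u,\qquad w(0)=0 .
\]
The formula $u=R_1\int_0^y(w/R_1)\dd\eta$ gives
$\|u\|+\|u_x\|+\|u_y\|\le C(\|w\|+\|w_x\|)$. The energy identity and
\eqref{hardy} now yield
\[
\frac{\rm d}{{\rm d}t}\|w\|^2+2(1-4\sigma)\|w_x\|^2\le C(\|w\|+\|w_x\|)\|w\| .
\]
By the inequalities of Young and Gronwall, $w=0$. Hence $u=0$, so $hR_1=0$ and
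$h=0$. \hfill$\Box$

\appendix
\section{The hypothesis on the filtration}

The following example only serves to justify hypothesis \eqref{MR}. It adapts an
idea of Huang and Liu \cite{HL}, who use products of Brownian increments as
adjoint terminal data to disprove null controllability with a single control.

\begin{prop}
Let $\gamma,T>0$, $\sigma=0$, $\beta=0$ and $u_0=\sin\pi y$. There are a
filtered probability space with a Brownian motion and a bounded adapted $\alpha$
for which no square integrable adapted pair $(g,G)$ gives $u(T)=0$ in
\eqref{control}.
\end{prop}

\begin{proof}
First fix an integer $N$. Split $[0,T]$ into consecutive intervals
$J_1,\dots,J_N$ of lengths $\tau_j=\delta/q_j$, where $q_j=(j+1)\log(j+1)$.
Since $\sum1/q_j$ diverges, $\delta\to0$ as $N\to\infty$. Let $\epsilon_j$ be
independent fair signs, independent of $B$, and add $\epsilon_j$ to the
filtration of $B$ at the left end of $J_j$. Put $\nu=(1-a)/2$, $O=(a+\nu,1)$,
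and $\alpha=\pi^2x^{2\gamma}+\epsilon_j{\bf 1}_O(x)$ for $t\in J_j$. If a bar
denotes the coefficient of $\sin\pi y$, then
\[
{\rm d}\bar u=(\bar u_{xx}+\epsilon_j{\bf 1}_O\bar u+\bar g{\bf 1}_{(0,a)})\dd t
+\bar G\dd B\quad\text{on }J_j,\qquad \bar u(0)=1 .
\]
For each choice of signs, solve $v_t+v_{xx}+\epsilon_j{\bf 1}_Ov=0$ with
Dirichlet conditions and $v(T)=\epsilon_1\cdots\epsilon_N{\bf 1}_O$. The process
$B$ remains a Brownian motion if all signs are revealed at time $0$. So if
$u(T)=0$, It\^o's formula and the adaptedness of $g$ give
\begin{equation}\label{pair}
\E\int_0^1v(x,0)\dd x=-\E\int_0^T\!\!\int_0^a\bar g\;\E[v(x,t)\,|\,\F_t]\dd x\dd t .
\end{equation}

Let $X$ be an auxiliary diffusion with generator $\partial_x^2$, started from
$x$ at time $t$ and killed at $0$ and $1$. Let $\ell_i\in[0,\tau_i]$ be the time
it spends in $O$ during $J_i\cap[t,T]$. By the Feynman--Kac formula, $v(x,t)$ is
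the mean over $X$ of ${\bf 1}_O(X_T)\prod_i\epsilon_ie^{\epsilon_i\ell_i}$.
Averaging over $\epsilon_i$ turns the $i$th factor into $\sinh\ell_i\ge0$.
Keeping only the paths that stay in $O$, we see that the left side of
\eqref{pair} is at least $c\prod_i\sinh\tau_i$, with $c>0$ independent of $N$.

For $t\in J_j$, conditioning on $\F_t$ averages over the signs with $i>j$. Only
paths that reach $O$ within time $2\tau_j$ then contribute, because of the
factor $\sinh\ell_{j+1}$, or of ${\bf 1}_O(X_T)$ if $j=N$. For $x<a$ the
reflection principle gives
\[
\big|\E[v(x,t)\,|\,\F_t]\big|\le e^Te^{-\nu^2/(8\tau_j)}\prod_{i>j}\sinh\tau_i .
\]
Since $\prod_{i\le j}\sinh\tau_i\ge\tau_j^{\,j}$, it follows from \eqref{pair}
that
\[
\Big(\E\int_0^T\|g\|_\omega^2\dd t\Big)^{1/2}
\ge C_N:=c'\min_{j\le N}\tau_j^{\,j}e^{\nu^2/(8\tau_j)},
\]
with $c'>0$ independent of $N$. We have $j\le q_j$ and $j\log q_j\le2q_j$. So
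for $\delta<1$ the logarithm of the $j$th term in the minimum is at least
$q_j\big(\nu^2/(8\delta)-2-\log(1/\delta)\big)$. Hence $C_N\to\infty$.

Finally let $N$ be random, $\F_0$-measurable and independent of $B$ and the
signs, with $\E C_N^2=\infty$. Conditioning on $N$ shows that no square
integrable pair of controls gives $u(T)=0$.
\end{proof}

\end{document}
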